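# Beyond Convexity: Optimal Competitive Ratios for Smoothed Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothed online optimization with hitting costs that need not be convex. For squared $\ell_2$ movement costs and hitting costs with quadratic growth $m\le 1$, the optimal competitive ratio under convexity is $\Theta(m^{-1/2})$. Without convexity, the best known guarantee is $1+4/m$. We show that the rate $m^{-1/2}$ does not require convexity: in $\mathbb R^d$, the optimal randomized competitive ratio is $\Theta(\min\{d\,m^{-1/2},\,m^{-1}\})$. The new upper bound comes from minimizing a work function with a single random linear perturbation. Randomization is essential, since for each fixed $d\ge3$ the optimal deterministic ratio is $\Theta(m^{-1+1/d})$. More generally, when the movement cost is the $p$-th power of a metric, we determine the optimal randomized ratio up to constants for every geodesic space and every $p>1$. We determine the optimal deterministic ratio up to logarithmic factors for every fixed finite-dimensional normed space and every $p\ge1$. Finally, the ratio $O(d\,m^{-1/2})$ can be achieved together with the optimal rate of dynamic regret.

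## 1 Introduction

In smoothed online optimization, a learner is shown a cost function $f_t$ in each round and then picks an action $x_t$. It is charged the *hitting cost* $f_t(x_t)$ and the *movement cost* $c(x_t,x_{t-1})$. Its total cost is compared with that of the best sequence of actions in hindsight.

The model grew out of capacity management in data centers [14] and has been applied to regression and control [11]. Many such applications are not convex. Servers come in integer numbers, estimates may have to be sparse, and vehicles must avoid obstacles.

Two classical problems are closely related. With arbitrary hitting costs and metric movement costs, the model is a Metrical Task System [6], and the competitive ratio grows without bound with the number of states. With convex hitting costs and norm movement costs on $\mathbb R^d$, it is convex function chasing, whose optimal ratio is $\Theta(d)$ [2, 8, 16].

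A separate line of work, starting with Online Balanced Descent [7, 11], assumes that the hitting costs grow away from their minimizers. For $m$-strongly convex costs and squared $\ell_2$ movement costs, Goel, Lin, Sun and Wierman [10] proved that the optimal ratio is $\frac12(1+\sqrt{1+4/m})$. They also obtained $O(m^{-1/2})$ for quasiconvex costs with quadratic growth. He et al. [12] recently found the exact ratio for convex costs with quadratic growth.

All of these results rely on convex sublevel sets. Without them, the state of the art is to ignore the movement cost and play the minimizer of $f_t$. This rule was analyzed in [15], and its ratio is at most $1+4/m$ [18]. Zhang et al. [19] ask whether taking the movement cost into account can improve on this under quadratic growth alone. They also leave open the optimal deterministic ratio for norm movement costs and $\alpha$-polyhedral hitting costs with $\alpha<1$, where the best known bound is $2/\alpha$.

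**Contributions of this paper.** We determine what growth alone allows an online algorithm to achieve. The movement cost may be the $p$-th power of any metric, so the two settings above are $p=2$ and $p=1$.

First, we prove lower bounds for randomized and for deterministic algorithms (Theorems 1 and 2). For squared $\ell_2$ movement costs they include $\Omega(\min\{d\,m^{-1/2},m^{-1}\})$ and $\Omega(m^{-1+1/d})$, respectively.

Second, we give a simple randomized algorithm with competitive ratio $O(d\,m^{-1/2})$ (Theorem 3). It allows discontinuous costs and arbitrary closed constraints that change in every round. Thus giving up convexity costs a factor of order $\min\{d,m^{-1/2}\}$. In particular, the order of $1+4/m$ can be improved exactly when $d=o(m^{-1/2})$.

Third, we extend the result beyond Euclidean space. For every geodesic space $\mathcal X$ and every $p>1$, the optimal randomized ratio is
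$$\Theta_p\big(\min\{\dim(\mathcal X)\,m^{-1+1/p},\ m^{-1}\}\big),$$
where $\dim$ is the doubling dimension (Corollary 1). In a $d$-dimensional normed space, for every $p\ge1$, the optimal deterministic ratio has order $m^{-1+1/D}$ up to logarithmic factors, where $D=\max\{p,\,d,\,1+d/p\}$ (Theorem 5). For $\alpha$-polyhedral costs this is $\alpha^{-d/(d+1)}$.

Finally, we show that one algorithm can be $O(d\,m^{-1/2})$-competitive and also attain the optimal rate of dynamic regret for non-convex costs (Theorem 6).

## 2 Model & Preliminaries

The action set is a metric space $(\mathcal X,\rho)$ with at least two points, in which closed balls $B(z,r)$ are compact. The movement cost is $c(x,y)=\rho(x,y)^p$ for a fixed $p\ge1$. An instance consists of a starting point $x_0$ and hitting costs $f_1,\dots,f_T:\mathcal X\to[0,\infty]$. Each $f_t$ is lower semicontinuous and finite somewhere, which ensures that the minima below are attained. The learner picks $x_t$ after seeing $f_t$, and
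$$cost(ALG)=\sum_{t=1}^T \big(f_t(x_t)+c(x_t,x_{t-1})\big).$$

Our only structural assumption is *$m$-growth*, for a known $m\in(0,1]$: for each $t$ there is a point $v_t$ such that
$$f_t(x)\ge m\,c(x,v_t)\qquad\text{for all }x.\tag{1}$$
In the Euclidean case with $p=2$, halving all costs gives the normalization of [10], with the same $m$.

Condition (1) is implied by the usual quadratic growth condition when $p=2$, and by the $m$-polyhedral condition when $p=1$. It does not require $v_t$ to minimize $f_t$, so it is preserved when arbitrary constraints are added. Our lower bounds on the competitive ratio use continuous costs with $f_t(v_t)=0$, so they hold under the usual conditions as well.

Let $N$ be the supremum, over all balls $B(z,r)$, of the size of a subset whose pairwise distances exceed $r/2$. The *doubling dimension* is $\dim(\mathcal X)=\log_2N\ge1$. Every ball is covered by $N$ balls of half its radius. Comparing volumes shows that a $d$-dimensional normed space has $d\le\dim(\mathcal X)\le d\log_25$.

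A space is *geodesic* if any two points are joined by a path whose length is their distance. Examples include convex subsets of normed spaces and complete connected Riemannian manifolds.

**Competitive Ratio and Regret.** Let $cost(OPT)$ be the least cost of any sequence of actions starting from $x_0$. An algorithm is *$C$-competitive* if $\mathbb E\,cost(ALG)\le C\cdot cost(OPT)$ on every instance. Instances are fixed in advance, so the adversary does not see the algorithm's random choices. The *$L$-constrained regret* is the worst-case value of $\mathbb E\,cost(ALG)-cost(OPT(L))$, where $OPT(L)$ is the best sequence with total movement cost at most $L$. Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the hidden constants depend.

**Following the Minimizer.** The rule $x_t\in\arg\min f_t$ of [15, 18] is $O_p(1/m)$-competitive under (1). Indeed, for any sequence $u$ with $u_0=x_0$,
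$$\rho(x_t,u_t)\le\rho(x_t,v_t)+\rho(u_t,v_t)\le 2(f_t(u_t)/m)^{1/p}.$$
The claim follows by summing
$$c(x_t,x_{t-1})\le3^{p-1}\big(c(x_t,u_t)+c(u_t,u_{t-1})+c(u_{t-1},x_{t-1})\big).$$

## 3 Lower Bounds

We begin with a bound that applies to all algorithms.

**Theorem 1.** *Let $\mathcal X$ be geodesic, let $p\ge1$, and consider hitting costs with $m$-growth. Every randomized algorithm has competitive ratio $\Omega_p(\min\{\dim(\mathcal X)\,m^{-1+1/p},\,m^{-1}\})$.*

In the lower bound of [10], the offline optimum walks slowly to a hidden target, and the learner later pays for one large jump. Without convexity, the adversary can reveal the target gradually, by discarding half of a set of separated candidates in each round. Elimination of this kind is familiar from Metrical Task Systems [6]. One slow walk then forces about $\dim(\mathcal X)$ large jumps.

Randomization does not help with convex costs, since the learner can play its expected action [3]. The next result, together with Theorem 3, shows that it helps by a polynomial factor in general.

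**Theorem 2.** *Let $\mathcal X$ be a $d$-dimensional normed space, let $p\ge1$, and set $D=\max\{p,\,d,\,1+d/p\}$. For hitting costs with $m$-growth, every deterministic algorithm has competitive ratio $\Omega_p(m^{-1+1/D})$.*

The term $p$ comes from Theorem 1. For the other two terms, the adversary takes a fine net and always penalizes the net point closest to the learner. Permanent penalties give the term $d$, and penalties lasting one round give the term $1+d/p$.

## 4 Algorithms

Growth forces any two cheap trajectories to come close to each other within about $m^{-1/p}$ rounds. We can therefore split time into blocks of that length and treat the blocks separately. A similar synchronization is used in [15] for a learner with predictions.

> **Algorithm 1: Restarting**
>
> 1. Set $w=\lceil m^{-1/p}\rceil$ and $y=x_0$.
> 2. In the next $w$ rounds, say $a,\dots,b$, play the points chosen by a fresh copy of a *block rule* with base point $y$.
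> 3. Find $z_a,\dots,z_b$ minimizing $\sum_{t=a}^bf_t(z_t)^{1/p}+\sum_{t=a+1}^b\rho(z_t,z_{t-1})$.
> 4. Set $y=z_b$ and return to step 2.

The base point is only an input to the block rule, and the learner need not visit it. We now give three block rules. None of them uses the growth condition.

### 4.1 Perturbed Work Function

Our first rule is for squared $\ell_2$ movement costs on $\mathbb R^d$. Rounds are numbered from the start of the block.

> **Algorithm 2: Perturbed Work Function (PWF)**
>
> 1. Draw $\theta\in\mathbb R^d$ once, with density proportional to $\max\{\frac12-\|\theta\|,0\}$.
> 2. In round $t$, set $g_t=\sqrt{f_t}$. With $u_0=y$, find $u_1,\dots,u_t$ minimizing
> $$\sum_{s=1}^t\big(g_s(u_s)+\|u_s-u_{s-1}\|\big)-\langle\theta,u_t-y\rangle.$$
> 3. Play $x_t=u_t$.

**Theorem 3.** *Consider hitting costs on $\mathbb R^d$ with $m$-growth and movement costs $\|x_t-x_{t-1}\|_2^2$. Algorithm 1 with PWF as its block rule is $O(d\,m^{-1/2})$-competitive.*

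PWF is closely related to Sellke's functional Steiner point [16], which averages the minimizers of a linearly perturbed work function over the unit ball. Without convexity such an average may have infinite cost, so we keep a single sample instead. This is the idea of Follow the Perturbed Leader [13], which gives regret bounds for non-convex losses [1, 17].

The new difficulty is to bound the movement of a single sample. As a function of $\theta$, the vector $x_t-y$ is the negative gradient of a concave function, and these concave functions increase with $t$. Integration by parts then bounds the expected *squared* step by a telescoping quantity. Related reverse Poincaré inequalities for differences of convex functions appear in optimal transport [9].

PWF solves one offline problem of horizon at most $w$ in each round. This problem is non-convex, and we do not claim that it can be solved efficiently in general.

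### 4.2 Recursive Experts

A general metric space has no linear perturbations, but the same rate can be obtained by recursion.

**Theorem 4.** *Let $\dim(\mathcal X)<\infty$, let $p>1$, and consider hitting costs with $m$-growth. There is a randomized algorithm with competitive ratio $O_p(\dim(\mathcal X)\,m^{-1+1/p})$.*

To track an unknown path of length $r$, the block rule guesses the starting points of $K$ pieces of length $r/K$ and tracks each piece recursively. The guesses are combined by exponential weights, as in work on Metrical Task Systems [4, 5]. Combining loses a factor of $2$ at each level. On the other hand, $K$ pieces of cost $(r/K)^p$ have total cost only $K^{1-p}r^p$. For $p>1$ and large $K$, the gain exceeds the loss, so the depth of the recursion does not affect the ratio. The rule is defined in Appendix D.

Theorems 1 and 4, together with the bound for following the minimizer, give the following characterization.

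**Corollary 1.** *For every geodesic $\mathcal X$, every $p>1$ and every $m\in(0,1]$, the optimal randomized competitive ratio is $\Theta_p(\min\{\dim(\mathcal X)\,m^{-1+1/p},\,m^{-1}\})$.*

The constant in Theorem 4 diverges as $p\to1$, and we do not determine the randomized ratio at $p=1$.

### 4.3 Deterministic Sweeping

Our last rule matches the exponent in Theorem 2 for all $p$ and $d$.

**Theorem 5.** *Let $\mathcal X$ be a $d$-dimensional normed space, let $p\ge1$, and set $D=\max\{p,\,d,\,1+d/p\}$. For hitting costs with $m$-growth, there is a deterministic algorithm with competitive ratio $O_{p,d}(m^{-1+1/D}\log^{p+2}(2/m))$. The logarithmic factor can be dropped if the maximum defining $D$ is attained only by $p$ or only by $d$.*

The rule, defined in Appendix E, keeps a nested sequence of families of cheap paths. The paths in the $j$-th family end in a cube of side about $2^{-j}$. A family is abandoned only when the adversary has eliminated it or when its paths have had time to spread out.

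For squared norm movement costs, the optimal deterministic ratio is therefore $\Theta(m^{-1/2})$ on the line and $\Theta_d(m^{-1+1/d})$ for $d\ge3$. In the plane it is $m^{-1/2}$ up to logarithmic factors.

## 5 Balancing Regret and Competitive Ratio

Goel et al. [10] asked whether the optimal order of the competitive ratio is compatible with sublinear regret. Zhang et al. [19] obtained such a guarantee for convex costs, with an additive constant in the competitive bound. The two goals are also compatible without convexity.

**Theorem 6.** *Let $\mathcal X\subset\mathbb R^d$ be compact with diameter at most $1$. Consider squared $\ell_2$ movement costs and hitting costs $f_t:\mathcal X\to[0,1]$ with $m$-growth. Given $T$ and $L$, there is an $O(d\,m^{-1/2})$-competitive algorithm whose $L$-constrained regret is*
$$O\big(\sqrt d\,(T^{3/4}L^{1/4}+T^{1/2})\big).$$
*Conversely, there is an absolute constant $c_0>0$ such that, if $\mathcal X$ is a ball of diameter $1$, $m\le\frac12$ and $4/T\le L\le c_0T/d^2$, then every algorithm has regret $\Omega(\sqrt d\,T^{3/4}L^{1/4})$.*

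This rate is slower than the $O(\sqrt{TL})$ available for strongly convex costs [10]. For fixed $d$, however, it is sublinear in the same range, $L=o(T)$.

# Appendices

We first fix notation and prove three lemmas shared by the upper bounds. Throughout, $w=\lceil m^{-1/p}\rceil$, so
$$w^{-p}\le m\le(2/w)^p.$$
Unless stated otherwise, $g_t=f_t^{1/p}$.

Consider a block with base point $y$ and rounds $1,\dots,n$, where $n\le w$. For $t\le n$ define
$$\Lambda_t=\min_{u_0,\dots,u_t}\Big(\rho(y,u_0)^p+w^{p-1}\sum_{s=1}^t\big(f_s(u_s)+c(u_s,u_{s-1})\big)\Big)^{1/p},$$
$$P_t=\min_{u_0=y,\,u_1,\dots,u_t}\ \sum_{s=1}^t\big(g_s(u_s)+\rho(u_s,u_{s-1})\big).$$
Both are nondecreasing in $t$. Apply Hölder's inequality to the at most $2w$ cost terms of the path attaining $\Lambda_t$. Together with $\rho(y,u_0)\le\Lambda_t$, this gives
$$P_t\le\Lambda_t+2^{1-1/p}\Lambda_t\le3\Lambda_t.\tag{2}$$

**Definition 1.** A block rule has *overhead* $\kappa$ if, for every $y$ and every sequence of $n\le w$ hitting costs, its actions satisfy
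$$\mathbb E\Big[\sum_{t=1}^nf_t(x_t)+\sum_{t=1}^{n+1}c(x_t,x_{t-1})\Big]\le\kappa\Lambda_n^p,$$
where we set $x_0=x_{n+1}=y$.

**Lemma 1.** *If the block rule has overhead $\kappa$, then Algorithm 1 is $O_p((1+\kappa)w^{p-1})$-competitive for hitting costs with $m$-growth.*

*Proof.* Let $u$ be the offline optimum and let $C_k$ be its cost in block $k$. Put $\sigma_k=(w^{p-1}C_k)^{1/p}$ and $\sigma_0=0$. Let $y_k$ be the base point of block $k$. It depends only on the hitting costs.

Fix a complete block $k$ with rounds $a,\dots,b$, and let $z$ be the path found in step 3. Write $\mathrm{hit}(z)=\sum_{t=a}^bg_t(z_t)$ and $\mathrm{len}(z)=\sum_{t=a+1}^b\rho(z_t,z_{t-1})$, and similarly for $u$. By the choice of $z$ and Hölder's inequality,
$$\mathrm{hit}(z)+\mathrm{len}(z)\le\mathrm{hit}(u)+\mathrm{len}(u)\le2\sigma_k.$$
By (1), $\rho(x,v_t)\le w\,g_t(x)$ for all $x$. Hence, for each $t$ in the block,
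$$\rho(z_b,u_b)\le\mathrm{len}(z)+\mathrm{len}(u)+w\big(g_t(z_t)+g_t(u_t)\big).$$
Averaging over the $w$ values of $t$ gives $\rho(y_{k+1},u_b)\le4\sigma_k$.

Since also $y_1=u_0$, the final value of $\Lambda^p$ in any block $k$ is at most $(4\sigma_{k-1})^p+\sigma_k^p$. Moreover, $\rho(y_k,y_{k+1})\le4\sigma_{k-1}+6\sigma_k$. Bound the move between blocks $k$ and $k+1$ by the route through $y_k$ and $y_{k+1}$. This yields
$$\mathbb E\,cost(ALG)\le3^{p-1}\sum_k\Big(\kappa\big((4\sigma_{k-1})^p+\sigma_k^p\big)+(4\sigma_{k-1}+6\sigma_k)^p\Big).$$
The lemma follows because $\sum_k\sigma_k^p=w^{p-1}cost(OPT)$. ∎

The next lemma is the standard doubling argument.

**Lemma 2.** *Suppose that for every $y$ and $r>0$ there is a rule with the following property. During the rounds $t$ with $\Lambda_t\le r$, it plays in $B(y,Cr)$ and has expected total cost at most $\kappa r^p$, not counting its first move. Then there is a block rule with overhead $O_p(\kappa+C^p)$. It is deterministic if the given rules are.*

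*Proof.* While $\Lambda_t=0$, stay at $y$, which costs nothing. Afterwards, copy the rule for $r=2^j$, where $j=\lceil\log_2\Lambda_t\rceil$, simulating that rule from the start of the block.

Each $j$ is used during one interval of rounds. The expected cost of that interval, including its first move, is at most $(\kappa+(2C)^p)2^{jp}$. Every $j$ that is used has $2^j\le2\Lambda_n$, so these costs form a geometric sum of the required size. The final return to $y$ costs at most $(2C\Lambda_n)^p$. ∎

The last lemma is a version of a result of Blum and Burch [5].

**Lemma 3.** *Let $E$ be a finite set of randomized online algorithms with finite expected costs, all playing in a common set of diameter at most $\Delta$. For every $\eta>0$ there is an online algorithm that always copies one of them and has expected cost at most*
$$(1+\eta\Delta^p)\Big(\min_{e\in E}\mathbb E\,cost(e)+\frac{\ln|E|}{\eta}\Big).$$
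*Here no algorithm is charged for its first move.*

*Proof.* Let $\ell_t(e)$ be the expected cost of $e$ in round $t$. It is known once $f_t$ is revealed. Define
$$Z_t=\sum_{e\in E}\exp\Big(-\eta\sum_{s\le t}\ell_s(e)\Big),\qquad\pi_t(e)=\frac1{Z_t}\exp\Big(-\eta\sum_{s\le t}\ell_s(e)\Big).$$
In round $t$ copy $e_t\sim\pi_t$. Draw these indices independently of the randomness used by the algorithms in $E$. Couple consecutive indices so that $\Pr(e_t\ne e_{t-1})$ is the total variation distance between $\pi_t$ and $\pi_{t-1}$.

Both $\pi_t(e)$ and $\pi_{t-1}(e)$ are at least $\pi_{t-1}(e)\exp(-\eta\ell_t(e))$. Therefore
$$\Pr(e_t\ne e_{t-1})\le1-Z_t/Z_{t-1}\le\ln(Z_{t-1}/Z_t).$$
By Jensen's inequality,
$$\eta\,\mathbb E\,\ell_t(e_t)\le\ln\mathbb E\exp(\eta\ell_t(e_t))=\ln(Z_{t-1}/Z_t).$$
A switch adds at most $\Delta^p$ to the cost of a round. Summing over rounds, the expected cost is at most $(\eta^{-1}+\Delta^p)\ln(Z_0/Z_T)$. Finally, $Z_0=|E|$ and $Z_T\ge\exp(-\eta\min_e\mathbb E\,cost(e))$. ∎

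## A Proof of Theorem 1

We start with a construction that is also used for Theorem 2. Let $S\subset B(y,r)$ be a finite set with pairwise distances at least $\delta$. For each nonempty $A\subseteq S$, fix $v_A\in A$ and define
$$f_A(x)=\min\{\rho(x,A),\delta\}^p+m\,\rho(x,v_A)^p.$$
This function is continuous, vanishes at $v_A$, and has $m$-growth.

**Lemma 4.**

*(a) If $f_t=f_A$ and $\rho(x_{t-1},A)\ge\delta/2$, then the learner pays at least $(\delta/4)^p$ in round $t$.*

*(b) Let $x_0=y$ and $f_t=m\,\rho(\cdot,y)^p$ for $t\le w$. Suppose these costs are followed by at most $w$ costs of the form $f_A$, and that all of these sets $A$ contain a common point $z$. Then $cost(OPT)=O_p(r^pw^{1-p})$.*

*Proof.* For (a), either $\rho(x_t,x_{t-1})\ge\delta/4$ or $\rho(x_t,A)\ge\delta/4$.

For (b), walk from $y$ to $z$ along a geodesic in $w$ equal steps, and then stay at $z$. This costs at most $w(r/w)^p+wmr^p+wm(2r)^p$. Now use $m\le(2/w)^p$. ∎

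Let $n=\min\{\lfloor\dim(\mathcal X)\rfloor,w\}\ge1$. By the definition of dimension, some ball $B(y,r)$ contains a set $S$ of $2^n$ points as above, with $\delta=r/2$. Begin with the first $w$ costs of Lemma 4(b). Set $A_0=S$. For $i=1,\dots,n$, let $A_i$ be a uniformly random half of $A_{i-1}$, and present $f_{A_i}$.

At most one point of $S$ is at distance less than $\delta/2$ from the learner's previous action. Conditionally on the past, that point is absent from $A_i$ with probability at least $\frac12$. By Lemma 4(a), the learner's expected cost is at least $\frac n2(r/8)^p$.

By Lemma 4(b), every outcome has $cost(OPT)=O_p(r^pw^{1-p})$. So on some outcome the ratio is $\Omega_p(nw^{p-1})$. The theorem follows from $n\ge\frac12\min\{\dim(\mathcal X),w\}$ and $w\ge m^{-1/p}$. ∎

## B Proof of Theorem 2

Theorem 1 gives the bound $\Omega_p(m^{-1+1/p})$. For the other two bounds, take $x_0=y=0$ and $r=1$. For $\delta\le1$, comparing volumes shows that the unit ball contains a set $S$ of at least $\max\{2,\delta^{-d}\}$ points with pairwise distances at least $\delta$. Since the learner is deterministic, we may choose each cost as a function of its earlier actions.

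**The term $d$.** Let $\delta=(w+1)^{-1/d}$, so that $|S|\ge w+1$. Begin with the first $w$ costs of Lemma 4(b), and set $A=S$. In each of the next $w$ rounds, delete from $A$ its point closest to $x_{t-1}$, and present $f_A$.

Every remaining point is at distance at least $\delta/2$ from $x_{t-1}$, and some point survives to the end. By Lemma 4, the ratio is
$$\Omega_p(w^p\delta^p)=\Omega_p(w^{p(1-1/d)})=\Omega_p(m^{-1+1/d}).$$

**The term $1+d/p$.** Let $\delta=m^{1/(d+p)}$ and $T=\lceil1/m\rceil$. In each round present $f_A$, where $A$ is $S$ without its point closest to $x_{t-1}$. By Lemma 4(a), the learner pays at least $T(\delta/4)^p$.

Some $z\in S$ is omitted at most $T\delta^d$ times. Moving to $z$ at once and staying there costs at most
$$1+T\delta^{d+p}+Tm2^p=O_p(Tm).$$
The ratio is therefore $\Omega_p(\delta^p/m)=\Omega_p(m^{-1+p/(d+p)})$, and $p/(d+p)=1/(1+d/p)$. ∎

## C Proof of Theorem 3

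The key lemma holds for any horizon and any choice of the functions $g_t$. We use it again for Theorem 6.

**Lemma 5.** *Run PWF with arbitrary lower semicontinuous functions $g_1,\dots,g_n:\mathbb R^d\to[0,\infty]$, and set $x_0=y$. Let $u$ be any path with $u_0=y$ for which*
$$\Phi=\sum_{t=1}^ng_t(u_t)+\frac32\sum_{t=1}^n\|u_t-u_{t-1}\|$$
*is finite.*

*(a) For every $\|\theta\|\le\frac12$, we have $\sum_tg_t(x_t)\le\Phi$ and $\|x_t-y\|\le2\Phi$ for all $t$.*

*(b) If $\|x_t-y\|\le R$ for all $t$ and all such $\theta$, then*
$$\mathbb E\sum_{t=1}^n\|x_t-x_{t-1}\|^2\le R^2+4(d+1)R\Phi.$$

*Proof.* Translate so that $y=0$. For $\|\theta\|<1$, let $\varphi_t(\theta)$ be the minimum value in step 2 of PWF, and let $\varphi_0=0$. The objective is lower semicontinuous and is at least $1-\|\theta\|$ times the length of the path. So the minimum is attained, and
$$\varphi_t(\theta)\ge(1-\|\theta\|)\,\|x_t(\theta)\|.\tag{3}$$

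Take a minimizing path for round $t$, and let $h$ be its last step. Deleting this step leaves a candidate for round $t-1$ and lowers the objective by $g_t(x_t)+\|h\|-\langle\theta,h\rangle$. Thus
$$\delta_t(\theta):=\varphi_t(\theta)-\varphi_{t-1}(\theta)\ge g_t(x_t(\theta))\ge0.\tag{4}$$
For $\|\theta\|\le\frac12$, evaluating the objective at $u$ gives
$$\sum_{t=1}^n\delta_t(\theta)=\varphi_n(\theta)\le\Phi.\tag{5}$$
Part (a) follows from (3), (4) and (5).

For (b), note that $\varphi_t$ is a minimum of affine functions of $\theta$. It is therefore concave and locally Lipschitz on the open unit ball, and $-x_t(\theta)$ is a supergradient at $\theta$. In particular, $\nabla\varphi_t=-x_t$ almost everywhere.

We use the following fact. If $\varphi$ is a finite concave function on the open unit ball, and $\psi\ge0$ is Lipschitz and supported in $B(0,\frac12)$, then
$$\int\langle\nabla\varphi,\nabla\psi\rangle\,d\theta\ge0.\tag{6}$$
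For smooth $\varphi$, this follows by integration by parts, because the Laplacian of $\varphi$ is nonpositive. In general, mollify $\varphi$. The mollified functions are concave near $B(0,\frac12)$, and their gradients converge to $\nabla\varphi$ in $L^1$ on that ball.

Let $q$ be the density of $\theta$. Apply (6) with $\varphi=\varphi_{t-1}$ and $\psi=q\,\delta_t$, which is nonnegative by (4). Since $\nabla\delta_t=-(x_t-x_{t-1})$, we get
$$0\le\mathbb E\langle x_{t-1},x_t-x_{t-1}\rangle-\int\delta_t\,\langle x_{t-1},\nabla q\rangle\,d\theta.$$
Combine this with the identity
$$\|x_t-x_{t-1}\|^2=\|x_t\|^2-\|x_{t-1}\|^2-2\langle x_{t-1},x_t-x_{t-1}\rangle.$$
We obtain
$$\mathbb E\|x_t-x_{t-1}\|^2\le\mathbb E\|x_t\|^2-\mathbb E\|x_{t-1}\|^2+2R\int\delta_t\,\|\nabla q\|\,d\theta.$$
By (5), the sum over $t$ is at most $R^2+2R\Phi\int\|\nabla q\|\,d\theta$.

On $B(0,\frac12)$, the function $\frac12-\|\theta\|$ has average value $\frac1{2(d+1)}$, and its gradient has norm $1$ almost everywhere. Hence $\int\|\nabla q\|\,d\theta=2(d+1)$, which proves (b). ∎

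Now take $g_t=\sqrt{f_t}$, and let $u$ attain $P_n$. Then $\Phi\le\frac32P_n$, and by Lemma 5(a) we may take $R=3P_n$. The costs in Definition 1 are bounded as follows.

- The hitting cost is at most $(\sum_tg_t(x_t))^2\le\frac94P_n^2$.
- The expected movement cost within the block is at most $(9+18(d+1))P_n^2$.
- The return to $y$ costs at most $9P_n^2$.

Their sum is at most $(18d+39)P_n^2$. By (2), PWF has overhead $9(18d+39)$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 4

We work within one block. Fix a center $z$, a radius $r>0$ and a first round $a$. A *witness* for round $t\ge a$ is a path $u_a,\dots,u_t$ with
$$\rho(u_a,z)\le r,\qquad\sum_{s=a}^tg_s(u_s)+\sum_{s=a+1}^t\rho(u_s,u_{s-1})\le r.\tag{7}$$
The *lifetime* is the set of rounds that have a witness. A prefix of a witness is a witness, so the lifetime is either empty or an interval starting at $a$. It can be recognized online and depends only on the hitting costs.

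For $t$ in the lifetime, let the *default point* $o_t$ be the endpoint of some witness. Then $o_t\in B(z,2r)$ and $f_t(o_t)\le r^p$.

Fix $K=2^k\ge4$, depending only on $p$, such that $K^{p-1}\ge4$. We define procedures $\mathcal A_i(z,r)$ that play throughout the lifetime. The procedure $\mathcal A_0(z,r)$ plays the default points.

> **Algorithm 3: Recursive Experts, $\mathcal A_i(z,r)$ for $i\ge1$**
>
> 1. Cover $B(z,2r)$ by at most $2^{(k+1)\dim(\mathcal X)}$ balls of radius $r/K$, each of which meets it. Let $Y$ be the set of their centers.
> 2. For each $(z_1,\dots,z_K)\in Y^K$, define an expert as follows. It runs $\mathcal A_{i-1}(z_1,r/K)$ from round $a$. The first round outside the lifetime of that run is a *break*, in which the expert plays $o_t$. From the next round it runs $\mathcal A_{i-1}(z_2,r/K)$, and so on. After $K$ breaks it always plays $o_t$.
> 3. Combine the experts by Lemma 3, with $\eta=(8r)^{-p}$.

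**Lemma 6.** *During its lifetime, $\mathcal A_i(z,r)$ plays points of $B(z,4r)$ with hitting cost at most $r^p$. Its expected total cost, not counting its first move, is at most $\kappa_ir^p$, where $\kappa_0=9^pw$ and $\kappa_i\le\frac12\kappa_{i-1}+O_p(\dim(\mathcal X))$.*

*Proof.* The first claim holds for default points. By induction, any other point played by an expert has hitting cost at most $(r/K)^p$, and its distance from $z$ is at most $2r+r/K+4r/K\le4r$. This proves the first claim. It also shows that each round costs the procedure, or any of its experts, at most $r^p+(8r)^p\le(9r)^p$. This gives $\kappa_0$.

Now let $i\ge1$, and let $u$ be a witness for the last round of the lifetime. It stays in $B(z,2r)$. Choose $z_1,z_2,\dots$ in turn, so that $z_j$ is within $r/K$ of the position of $u$ in the first round of the $j$-th run. This is possible because that round is determined by $z_1,\dots,z_{j-1}$ and the hitting costs.

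Suppose the $j$-th run ends in a break. The part of $u$ from the start of that run through the break is not a witness for the run. So the sum in (7), taken over that part, exceeds $r/K$. These parts are disjoint, and the sum over all of $u$ is at most $r$. Hence this expert has at most $K-1$ breaks.

Charging the breaks and the first moves of the runs separately, its expected cost is at most
$$K\kappa_{i-1}(r/K)^p+2K(9r)^p.$$
The logarithm of the number of experts is at most $K(k+1)\dim(\mathcal X)$. By Lemma 3 with $\Delta=8r$, we may take
$$\kappa_i=2K^{1-p}\kappa_{i-1}+4K9^p+2\cdot8^pK(k+1)\dim(\mathcal X).$$
The lemma follows from $2K^{1-p}\le\frac12$ and $\dim(\mathcal X)\ge1$. ∎

For $i=\lceil\log_2w\rceil$, Lemma 6 gives $\kappa_i=O_p(\dim(\mathcal X))$. By (2), every round with $\Lambda_t\le r$ lies in the lifetime of $\mathcal A_i(y,3r)$ started in the first round of the block. Lemma 2, with $C=12$, therefore gives a block rule with overhead $O_p(\dim(\mathcal X))$. Lemma 1 completes the proof. ∎

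## E Proof of Theorem 5

In this appendix, constants may depend on $p$ and $d$. We construct the rule required by Lemma 2. By translating and scaling, assume $y=0$ and $r=1$. Using an Auerbach basis, choose coordinates in which $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$.

For a path $u=(u_0,\dots,u_t)$, let $C_s(u)$ be its total cost in rounds $1,\dots,s$. Call $u$ *live* in round $t$ if $\|u_0\|\le1$ and $C_t(u)\le w^{1-p}$. A live path exists whenever $\Lambda_t\le1$. By Hölder's inequality, live paths stay in $B(0,2)$.

**Parameters.** Set
$$\beta=\max\{0,\,1-d(p-1)/p\},\qquad D_0=d+\beta=\max\{d,\,1+d/p\}.$$
Checking the cases $\beta=0$ and $\beta>0$ shows that
$$(p-1)D_0+\beta\ge p.\tag{8}$$
Let $J=\lfloor(\log_2w)/D_0\rfloor$, and for now let $\gamma=D_0$. For $0\le j\le J$ put
$$e_j=w^{1-p}2^{-\lceil\beta j\rceil},\qquad\tau_j=w2^{-\gamma j},\qquad\mu_j=(\tau_j^{p-1}e_j)^{1/p}.$$
Since $0\le\beta\le1$, we have $e_j/e_{j+1}\in\{1,2\}$. By (8) and $w\ge2^{jD_0}$,
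$$\mu_j\le2^{-j},\qquad e_j\le2^{-jp}.\tag{9}$$
By Hölder's inequality, a path that pays at most $e_j$ over at most $\tau_j$ steps moves a distance of at most $\mu_j$.

Divide the block into *level-$j$ windows* of $\lceil\tau_j\rceil$ consecutive rounds. Define side lengths by $s_0=4$ and $s_{j+1}=s_j/2+2\mu_j$. Then
$$s_j=4\cdot2^{-j}\Big(1+\sum_{i<j}2^i\mu_i\Big)\le4(j+1)2^{-j}.\tag{10}$$

**The rule.** In each round we select nested families $F_0\supseteq\dots\supseteq F_J$ of live paths. A family is specified by a *ceiling* on the current cost and by constraints on positions in given rounds. Each family also carries a cube. Its *tenure* is the interval of rounds during which its specification, including those of the families above it, is unchanged.

> **Algorithm 4: Deterministic Sweeping, round $t$**
>
> 1. Let $F_0$ consist of all live paths, with ceiling $e_0$ and cube $[-2,2]^d$.
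> 2. For $j=0,\dots,J-1$, let $h$ and $Q$ be the ceiling and cube of $F_j$, and do the following.
>    - Let $a$ be the later of the start of the tenure of $F_j$ and the start of the current level-$j$ window.
>    - For each $h'\in\{h-e_j+e_{j+1},\,h\}$ and each of the $2^d$ half-size subcubes $Q'$ of $Q$, form the candidate $\{u\in F_j:\ C_t(u)\le h',\ u_a\in Q'\}$.
>    - List the candidates in a fixed order, with smaller $h'$ first. Let $F_{j+1}$ be the first nonempty one. Its ceiling is $h'$, and its cube is $Q'$ enlarged by $\mu_j$ on every side.
> 3. Play the endpoint of any member of $F_J$.

The cube of $F_j$ has side $s_j$. The position constraints defining $F_j$ refer to rounds no later than the start of its tenure, and costs are nondecreasing along a path. So if $u\in F_j$ in round $t$, then the prefix of $u$ was a member of $F_j$ in every earlier round of the same tenure.

**Lemma 7.** *While a live path exists, all the families are defined and nonempty. If $F_j$ has ceiling $h$ and cube $Q$ in round $t$, then each of its members satisfies $u_t\in Q$ and $h-e_j\le C_t(u)\le h$.*

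*Proof.* We use induction on $j$, for all rounds at once. The case $j=0$ is clear.

Let $u\in F_j$ in round $t$. Applying the hypothesis to its prefix in round $a$ gives $u_a\in Q$ and $C_a(u)\ge h-e_j$. Thus $u$ belongs to a candidate with ceiling $h$, and $F_{j+1}$ exists.

Moreover, $u$ pays at most $e_j$ after round $a$, and $t-a\le\tau_j$. So $\|u_t-u_a\|\le\mu_j$, which proves the claim about the cube of $F_{j+1}$.

If $h'=h-e_j+e_{j+1}$, then $C_t(u)\ge h-e_j=h'-e_{j+1}$. Otherwise $h'=h$, $e_j=2e_{j+1}$, and all candidates with ceiling $h-e_{j+1}$ are empty. In that case every member of $F_j$ has $C_t(u)>h'-e_{j+1}$. ∎

**Counting tenures.** Let $n_j$ be the number of tenures at level $j$, and let $G_j=2^{jd+\lceil\beta j\rceil}$. Then $2^{jD_0}\le G_j\le2\cdot2^{jD_0}$.

The candidate list for $F_{j+1}$ is formed anew only when a tenure of $F_j$ or a level-$j$ window begins. This happens at most $n_j+2^{\gamma j}$ times. The list has $G_{j+1}/G_j$ entries. While it is in use, an empty candidate stays empty, because prefixes of members are members. Hence
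$$n_{j+1}\le\frac{G_{j+1}}{G_j}\,(n_j+2^{\gamma j}).$$
Since $n_0=1$, it follows that
$$n_j\le G_j\Big(1+\sum_{i<j}2^{(\gamma-D_0)i}\Big)=(j+1)G_j.\tag{11}$$

**Bounding the cost.** The first round costs $O(1)$. In a later round $t$, let $j$ be the deepest level whose tenure continues from round $t-1$.

By Lemma 7, both $x_{t-1}$ and $x_t$ lie in the cube of $F_j$, so the movement cost is at most $(ds_j)^p$. If $u$ is the path chosen in round $t$, then
$$f_t(x_t)\le C_t(u)-C_{t-1}(u)\le e_j.$$

Each $j<J$ occurs in at most $n_{j+1}$ rounds, and $j=J$ occurs in at most $w<2^{(J+1)D_0}$ rounds. By (9), (10) and (11), the total cost is
$$\kappa=O\Big(\sum_{j=0}^J(j+1)^{p+1}2^{j(D_0-p)}\Big).$$
If $D_0<p$, then $\kappa=O(1)$. Otherwise $\kappa=O(w^{1-p/D_0}\log^{p+2}(2w))$.

Lemmas 1 and 2 give the ratio $O((1+\kappa)w^{p-1})$. Since $D=\max\{p,D_0\}$, this is the stated bound, and it has no logarithmic factor when only $p$ attains the maximum.

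Finally, suppose only $d$ attains the maximum. Then $p>1$, $d>p/(p-1)$, $\beta=0$ and $D_0=d>p$. Choose instead $\gamma$ strictly between $p/(p-1)$ and $d$. Now $\mu_i=2^{-i\gamma(p-1)/p}$, so (9) still holds, and the sums in (10) and (11) are bounded. Therefore
$$\kappa=O\Big(\sum_{j\le J}2^{j(d-p)}\Big)=O(w^{1-p/d}),$$
and the ratio is $O(m^{-1+1/d})$. ∎

## F Proof of Theorem 6

**Upper bound.** Extend each $f_t$ by $+\infty$ outside $\mathcal X$. Every algorithm below then plays in $\mathcal X$ and pays at most $2$ per round. Let $\ell=1+\sqrt{TL}$. By the Cauchy–Schwarz inequality, the path of $OPT(L)$ has length at most $\ell$.

Let $\mathcal B$ be PWF, run from $x_0$ without restarts, with $g_t=\lambda f_t$ and $\lambda=\sqrt{\ell/(dT)}$. Apply Lemma 5 to the path of $OPT(L)$, with $R=1$. The regret of $\mathcal B$ is at most
$$\frac{3\ell}{2\lambda}+1+4(d+1)\Big(\lambda T+\frac{3\ell}2\Big)=O(\sqrt{dT\ell}+d\ell).$$
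It is also at most $2T$. Considering the cases $d\ell\le T$ and $d\ell>T$ shows that it is $O(\sqrt{dT\ell})$.

Let $\mathcal A$ be the algorithm of Theorem 3, and simulate both $\mathcal A$ and $\mathcal B$ from the start. Follow $\mathcal A$ through the first round in which its cumulative expected cost reaches $\sqrt T$. If there is no such round, both guarantees are immediate. Otherwise, combine $\mathcal A$ and $\mathcal B$ in the remaining rounds by Lemma 3, with $\eta=T^{-1/2}$ and $\Delta=1$. The first move of the combined algorithm costs at most $1$.

Comparing with $\mathcal A$, the total expected cost is at most
$$2\,\mathbb E\,cost(\mathcal A)+3\sqrt T\le5\,\mathbb E\,cost(\mathcal A).$$
Comparing with $\mathcal B$, it is at most
$$\sqrt T+3+(1+T^{-1/2})\big(\mathbb E\,cost(\mathcal B)+\sqrt T\big)\le\mathbb E\,cost(\mathcal B)+O(\sqrt T).$$
This proves both guarantees.

**Lower bound.** The ball contains a set $S$ of $2^d$ points with pairwise distances at least $\frac14$. Label them by the binary strings of length $d$. Set
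$$k=\lfloor\sqrt{TL}/2\rfloor,\qquad b=\lfloor T/(2kd)\rfloor,\qquad\tau=bd,\qquad\varepsilon=1/128.$$
For $c_0\le1$, the assumptions give $k\ge\sqrt{TL}/4$ and $b\ge T/(4kd)\ge\frac12c_0^{-1/2}$.

Use $k$ phases of $2\tau$ rounds each. In the first half of each phase, and in any rounds left over, let $f_t\equiv\frac12$. Divide the second half of each phase into $d$ groups of $b$ rounds. In each round of group $i$, draw a fresh fair bit. Let $\xi_t(z)$ be $0$ if this bit equals the $i$-th bit of the label of $z$, and $1$ otherwise. Present
$$f_t(x)=\tfrac12+\min\Big\{\varepsilon,\ \min_{z\in S}\big(\varepsilon\,\xi_t(z)+\|x-z\|^2\big)\Big\}.$$
All costs lie in $[\frac12,1]$, so (1) holds for $m\le\frac12$.

Let $z^*$ be the point of $S$ closest to $x_{t-1}$. Every other $z\in S$ has $\|x_{t-1}-z\|\ge\frac18$, and hence $\|x_t-z\|^2+\|x_t-x_{t-1}\|^2\ge\varepsilon$. So in each of these rounds the learner pays at least $\frac12+\varepsilon\xi_t(z^*)$, whose expectation is $\frac12+\frac\varepsilon2$.

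In each phase, the comparator picks the point whose label agrees with the majority bit of every group. It walks there in $\tau$ equal steps and then stays. Its total movement cost is at most $k/\tau\le4k^2/T\le L$.

By Khintchine's inequality, a sum of $b$ independent random signs has expected absolute value at least $\sqrt{b/2}$. The expected regret is therefore at least
$$k\big(\varepsilon d\sqrt{b/8}-1/\tau\big).$$
For small enough $c_0$, the first term dominates. The regret is then $\Omega(kd\sqrt b)=\Omega(\sqrt{dkT})=\Omega(\sqrt d\,T^{3/4}L^{1/4})$. ∎
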